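# Generalized Cross-Validation for Smoothing Splines

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Craven–Wahba Theorem, for Arbitrary Distinct Data Points

**Summary.** A function $g\in W_2^{(m)}$ is observed at $n$ distinct points of $[0,1]$, with uncorrelated errors of mean zero and common variance $\sigma^2>0$, and is estimated by a smoothing spline with parameter $\lambda$. The theorem of Craven and Wahba states that, on regular meshes, the expected generalized cross-validation function $EV(\lambda)$ has minimizers $\tilde\lambda$ whose expected mean square error satisfies $ER(\tilde\lambda)/\min_\lambda ER(\lambda)\to1$ as $n\to\infty$. We give a short, self-contained proof that uses no eigenvalue asymptotics. With $r=ER/\sigma^2$ and $u=EV/\sigma^2-1$, we show that
$$\frac{u}{1+u}\le r\le u+C^2u^{4/3}$$
for all $n>m$ and all $\lambda$, where $C$ depends only on $m$. The theorem follows for every minimizer of $EV$, and with no regularity condition on the mesh.

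*Subject Classifications.* MSC: 65D10, 62G08.

## 1. Introduction

Suppose that the data are
$$y_i=g(t_i)+\varepsilon_i,\qquad 0\le t_1<\dots<t_n\le1, \tag{1.1}$$
where $E\varepsilon_i=0$, $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$ and $\sigma^2>0$. The mesh $\{t_i\}$ may change with $n$. The function $g$ belongs to $W_2^{(m)}$, the space of functions $f$ with $f,\dots,f^{(m-1)}$ absolutely continuous and
$$J(f)=\int_0^1 f^{(m)}(t)^2\,dt<\infty .$$
Throughout, $n>m\ge1$. We write $\mathbf f=(f(t_1),\dots,f(t_n))'$, and $\|\cdot\|$ is the Euclidean norm.

For $0<\lambda<\infty$, the smoothing spline is the minimizer over $W_2^{(m)}$ of
$$\frac1n\|\mathbf f-y\|^2+\lambda J(f). \tag{1.2}$$
Its vector of values on the mesh is $A(\lambda)y$, for an $n\times n$ matrix $A(\lambda)$. The mean square error and the generalized cross-validation (GCV) function are
$$R(\lambda)=\frac1n\|A(\lambda)y-\mathbf g\|^2,\qquad 
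V(\lambda)=\frac{\frac1n\|(I-A(\lambda))y\|^2}{\left[\frac1n\operatorname{Tr}(I-A(\lambda))\right]^2}.$$
Their expectations extend continuously to $0\le\lambda\le\infty$ (see Sect. 3), and all minima are taken over this compact interval.

The main theorem of Craven and Wahba [3, Theorem 4.3] concerns meshes given by $\int_0^{t_i}w=i/n$, with $w$ continuous and strictly positive. It asserts that $ER(\tilde\lambda)/\min ER\to1$ along some sequence of minimizers $\tilde\lambda$ of $EV$. We prove it in the following stronger form.

**Theorem 4.2.** *In the model (1.1), with $g\in W_2^{(m)}$ and $\sigma^2>0$, put $\delta_n=(J(g)/\sigma^2+m+1)/\sqrt n$. There is a constant $K$, depending only on $m$, such that whenever $\delta_n\le\frac12$, every minimizer $\tilde\lambda$ of $EV$ satisfies*
$$1\le\frac{ER(\tilde\lambda)}{\min_\lambda ER(\lambda)}\le1+K\delta_n^{1/3}. \tag{1.3}$$
*In particular, for fixed $g$ and $\sigma^2$, the ratio tends to $1$ as $n\to\infty$ along any sequence of meshes of distinct points.*

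The argument in [3] bounds the relative difference between $EV-\sigma^2$ and $ER$ by a quantity that is small when $\lambda\to0$ and $n\lambda^{1/(2m)}\to\infty$. It must then show that the minimizers of both functions lie in this range. This takes a lower bound for the bias, a separate treatment of polynomial $g$, and two-sided asymptotic estimates of $\operatorname{Tr}A$ and $\operatorname{Tr}A^2$. The trace estimates rest on an eigenvalue estimate, (A4.3.1) of [3], which is supported there by a heuristic argument.

Rigorous eigenvalue estimates, under regularity conditions on the mesh, were given by Utreras [9] and Speckman [8]. The simplest complete proof previously known to us combines such an estimate with the argument of [3]; see Wahba [10, Chap. 4] for an account of this approach. Speckman [8] and Li [6, 7] also studied parameters chosen from the random GCV function itself, under additional assumptions. Like the theorem of [3], our result concerns the minimizers of $EV$ only.

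The present proof never locates a minimizer. Put $r=ER/\sigma^2$, $u=EV/\sigma^2-1$ and $\mu_1=\frac1n\operatorname{Tr}A$. Then
$$r=(1-\mu_1)^2u+\mu_1^2 .$$
It is therefore enough to know that $\mu_1^2$ is negligible beside $u$ whenever $u$ is small, and that $r$ is small for some $\lambda$. The new step is the inequality $\mu_1\le Cu^{2/3}$, which holds for every $\lambda$ and every mesh.

Several ingredients are old, though all are proved here. The identity above is a rearrangement of one in [3, Theorem 4.1]; see also Golub, Heath and Wahba [5]. The upper bound for the bias is [3, Lemma 4.1]. The basis in Lemma 2.1 is that of Demmler and Reinsch [4]. Bounding eigenvalues by subdivision and by test functions with disjoint supports is classical [2], and the use of piecewise polynomials for this purpose with general measures goes back to Birman and Solomjak [1]. The relevance to GCV of the dispersion of the eigenvalues appears in Li [7].

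Section 2 bounds one sum of eigenvalue ratios. Section 3 deduces that $\mu_1\le Cu^{2/3}$, and Sect. 4 proves the theorem. The standard Lemma 2.1 is proved in the Appendix.

## 2. Piecewise Polynomials and the Smoothing Matrix

We start from the usual diagonal form of $A(\lambda)$.

**Lemma 2.1.** *There are functions $\phi_1,\dots,\phi_n\in W_2^{(m)}$, whose vectors of mesh values $v_1,\dots,v_n$ are orthonormal, and numbers $0=\rho_1=\dots=\rho_m<\rho_{m+1}\le\dots\le\rho_n$, such that*
$$\int_0^1\phi_i^{(m)}\phi_j^{(m)}=\rho_j\delta_{ij}, \tag{2.1}$$
$$\sum_j\rho_j(v_j'\mathbf f)^2\le J(f)\qquad\text{for all } f\in W_2^{(m)}, \tag{2.2}$$
$$A(\lambda)v_j=a_jv_j,\qquad a_j=\frac1{1+n\lambda\rho_j}. \tag{2.3}$$

The sum to be bounded is
$$D(\tau)=\sum_{j=1}^n\min(1,\tau/\rho_j),\qquad\tau>0,$$
in which the first $m$ terms are read as $1$.

Given $h>0$, put $s_1=t_1$, and let $s_{l+1}$ be the first mesh point exceeding $s_l+h$, for as long as there is one. Let $p(h)$ be the number of points selected. They are more than $h$ apart, and the disjoint intervals $[s_l,s_l+h]$ cover the mesh. The next lemma uses the covering, and the one after it uses the separation.

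**Lemma 2.2.** *For all $\tau,h>0$,*
$$D(\tau)\le m\,p(h)+n\tau h^{2m-1}.$$

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that agree, on the mesh points of each $[s_l,s_l+h]$, with some polynomial of degree less than $m$. Then $\sum_j\|Pv_j\|^2=\operatorname{Tr}P\le m\,p(h)$.

For $t_i\in[s_l,s_l+h]$, the remainder at $t_i$ in the Taylor expansion of $\phi_j$ about $s_l$ is
$$e_{ij}=\int_{s_l}^{t_i}\frac{(t_i-t)^{m-1}}{(m-1)!}\,\phi_j^{(m)}(t)\,dt .$$
It vanishes for $j\le m$. By (2.1) and Bessel's inequality, $\sum_{j>m}e_{ij}^2/\rho_j\le h^{2m-1}$ for each $i$. Since $v_j-(e_{1j},\dots,e_{nj})'$ lies in the range of $P$,
$$1=\|v_j\|^2\le\|Pv_j\|^2+\sum_{i=1}^ne_{ij}^2 .$$
Multiply by $\min(1,\tau/\rho_j)$ and sum over $j$. ∎

**Lemma 2.3.** *There is a constant $c$, depending only on $m$, such that for $m<k\le n$ and every integer $q\ge1$,*
$$D(\rho_k)\le2mkq+cnq^{-2m}.$$

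*Proof.* Fix a smooth function $\psi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[\frac13,\infty)$, and put $c=2J(\psi)>0$. Define $h$ by
$$\rho_kh^{2m-1}=cq^{-2m}.$$
By Lemma 2.2, it suffices to show that $p(h)<2kq$.

Suppose not. The $k$ intervals $I_l=[s_{(2l-1)q},\,s_{2lq}]$, $1\le l\le k$, are then more than $qh$ apart, and each contains more than $q$ mesh points. Hence the smooth functions
$$f_l(t)=\psi\!\left(\frac{\operatorname{dist}(t,I_l)}{qh}\right)$$
have disjoint supports and satisfy
$$J(f_l)\le c(qh)^{1-2m}=q\rho_k<\rho_k\|\mathbf f_l\|^2 .$$
By disjointness, $J(f)<\rho_k\|\mathbf f\|^2$ for every nontrivial linear combination $f$ of $f_1,\dots,f_k$. One such combination has $\mathbf f$ orthogonal to $v_1,\dots,v_{k-1}$, and this contradicts (2.2). ∎

## 3. The Expected Cross-Validation Function $EV(\lambda)$

For $0<\lambda<\infty$ we use the notation of [3]:
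$$b^2=\frac1n\|(I-A)\mathbf g\|^2,\qquad\mu_1=\frac1n\sum_ja_j<1,\qquad\mu_2=\frac1n\sum_ja_j^2 .$$
The assumptions on the errors give
$$ER=b^2+\sigma^2\mu_2,\qquad EV=\frac{b^2+\sigma^2(1-2\mu_1+\mu_2)}{(1-\mu_1)^2}.$$
In terms of $r=ER/\sigma^2$ and $u=EV/\sigma^2-1$, it follows that
$$r=(1-\mu_1)^2u+\mu_1^2 . \tag{3.1}$$

Put $x_j=(1-a_j)/(1-\mu_1)$. These numbers are nondecreasing in $j$, they have mean $1$, and $x_1=\dots=x_m=0$. Because $r\ge\mu_2$, their variance is at most $u$:
$$u\ge\frac{\mu_2-\mu_1^2}{(1-\mu_1)^2}=\frac1n\sum_j(x_j-1)^2\ge\frac mn . \tag{3.2}$$

By (2.3), each $a_j$ and each $x_j$ has a finite limit as $\lambda\to0$ and as $\lambda\to\infty$. Since $V=\frac1n\sum_jx_j^2(v_j'y)^2$, both $ER$ and $EV$ extend continuously to $[0,\infty]$.

**Lemma 3.1.** *For $0<\lambda<\infty$, we have $\mu_1\le Cu^{2/3}$, where $C=96m+3c$.*

*Proof.* As $\mu_1<1$, we may assume $u\le1$. Let $k$ be the first index with $x_k\ge\frac12$. Then $k>m\ge1$, and (3.2) gives $(k-1)/4\le nu$. Thus $k\le8nu$.

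Let $d_j=\min(1,\rho_k/\rho_j)$ be the terms of $D(\rho_k)$. By (2.3), $(1-\mu_1)x_j=n\lambda\rho_ja_j$. So for $j\ge k$,
$$a_j\le\frac{a_j}{a_k}=\frac{x_j}{x_k}\cdot\frac{\rho_k}{\rho_j}\le2x_jd_j .$$
The $x_j$ are nondecreasing and the $d_j$ are nonincreasing, so $\sum_{i,j}(x_i-x_j)(d_i-d_j)\le0$. Since the $x_j$ have mean $1$, this says that $\sum_jx_jd_j\le\sum_jd_j$ (Chebyshev's sum inequality). Also $k\le D(\rho_k)$. Therefore
$$n\mu_1\le k+2\sum_jx_jd_j\le3D(\rho_k).$$
Lemma 2.3 and $k\le8nu$ now give
$$\mu_1\le48\,m\,u\,q+3c\,q^{-2}$$
for every integer $q\ge1$. Choose $q$ with $u^{-1/3}\le q\le2u^{-1/3}$. ∎

## 4. Optimal Properties of the Minimizers of $EV(\lambda)$

We can now enclose $r$ between two increasing functions of $u$ that agree to first order at $0$.

**Theorem 4.1.** *In the model (1.1), with $n>m$ and $\sigma^2>0$, we have for all $0\le\lambda\le\infty$*
$$\frac{u}{1+u}\le r\le u+C^2u^{4/3}. \tag{4.1}$$

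*Proof.* By continuity we may assume $0<\lambda<\infty$. The upper bound follows from (3.1) and Lemma 3.1. For the lower bound, (3.1) gives
$$(1+u)r-u=\big(\mu_1-(1-\mu_1)u\big)^2\ge0 .\qquad∎$$

A single trial value of $\lambda$ now yields the main result.

**Theorem 4.2.** *In the model (1.1), let $g\in W_2^{(m)}$, $\sigma^2>0$ and $\delta_n=(J(g)/\sigma^2+m+1)/\sqrt n\le\frac12$. Then every minimizer $\tilde\lambda$ of $EV$ satisfies (1.3), with $K=2+4C^2$. In particular, for fixed $g$ and $\sigma^2$ and any sequence of meshes of distinct points,*
$$\lim_{n\to\infty}\frac{ER(\tilde\lambda)}{\min_\lambda ER(\lambda)}=1 .$$

*Proof.* Since $(1-a_j)^2\le1-a_j\le n\lambda\rho_j$, inequality (2.2) gives $b^2\le\lambda J(g)$. Since $p(1)=1$, Lemma 2.2 with $h=1$ gives
$$n\mu_2\le\sum_ja_j\le D\!\left(\frac1{n\lambda}\right)\le m+\frac1\lambda .$$
Taking $\lambda=n^{-1/2}$, we find $\min r\le\delta_n$.

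Let $\tilde u=u(\tilde\lambda)=\min u$, which is positive by (3.2). The lower bound in (4.1) gives
$$\frac{\tilde u}{1+\tilde u}\le\min r\le\delta_n,$$
so $\tilde u\le2\delta_n\le1$. The upper bound in (4.1), applied at $\tilde\lambda$, then gives
$$\frac{r(\tilde\lambda)}{\min r}\le(1+\tilde u)\big(1+C^2\tilde u^{1/3}\big)\le1+(1+2C^2)\,\tilde u^{1/3}\le1+K\delta_n^{1/3}.\qquad∎$$

## 5. Conclusions

The Craven–Wahba theorem follows from the identity (3.1) and the inequality $\mu_1\le Cu^{2/3}$. The proof needs no eigenvalue asymptotics, no lower bound for the bias, no information on where the minimizers lie, and no separate case for polynomial $g$. It applies to all meshes of distinct points. The inefficiency of any minimizer of $EV$ is $1+O(n^{-1/6})$, uniformly over such meshes and over bounded values of $J(g)/\sigma^2$. We have not tried to optimize this rate.

## Appendix

*Proof of Lemma 2.1.* A polynomial of degree less than $m$ that vanishes on the mesh is zero. Hence $W_2^{(m)}$ is a Hilbert space with squared norm $\|\mathbf f\|^2+J(f)$. Let $N$ be the closed subspace of functions vanishing on the mesh, and let $S=N^\perp$. Evaluation on the mesh maps $S$ bijectively onto $\mathbb R^n$.

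Diagonalize the quadratic form $J$ on $S$ with respect to the positive definite form $\|\mathbf f\|^2$. This gives functions $\phi_j$ with orthonormal value vectors $v_j$, and numbers $0\le\rho_1\le\dots\le\rho_n$, satisfying (2.1). The null space of $J$ consists of the polynomials of degree less than $m$, and these lie in $S$. So exactly $m$ of the $\rho_j$ vanish.

Every $f\in W_2^{(m)}$ can be written as $f=\sum_jz_j\phi_j+f_0$, with $z_j=v_j'\mathbf f$ and $f_0\in N$. By orthogonality,
$$J(f)=\sum_j\rho_jz_j^2+J(f_0),$$
which gives (2.2). Finally, $n$ times the expression (1.2) equals
$$\sum_j\left[(z_j-v_j'y)^2+n\lambda\rho_jz_j^2\right]+n\lambda J(f_0).$$
This is least exactly when $f_0=0$ and $z_j=v_j'y/(1+n\lambda\rho_j)$ for all $j$, which proves (2.3). ∎

## References

1. Birman, M.Š., Solomjak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. **2**, 295–317 (1967)
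2. Courant, R., Hilbert, D.: Methods of mathematical physics, Vol. I. New York: Interscience 1953
3. Craven, P., Wahba, G.: Smoothing noisy data with spline functions. Estimating the correct degree of smoothing by the method of generalized cross-validation. Numer. Math. **31**, 377–403 (1979)
4. Demmler, A., Reinsch, C.: Oscillation matrices with spline smoothing. Numer. Math. **24**, 375–382 (1975)
5. Golub, G.H., Heath, M., Wahba, G.: Generalized cross-validation as a method for choosing a good ridge parameter. Technometrics **21**, 215–223 (1979)
6. Li, K.-C.: From Stein's unbiased risk estimates to the method of generalized cross validation. Ann. Statist. **13**, 1352–1377 (1985)
7. Li, K.-C.: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. **14**, 1101–1112 (1986)
8. Speckman, P.: Spline smoothing and optimal rates of convergence in nonparametric regression models. Ann. Statist. **13**, 970–983 (1985)
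9. Utreras, F.: Natural spline functions, their associated eigenvalue problem. Numer. Math. **42**, 107–117 (1983)
10. Wahba, G.: Spline models for observational data. Philadelphia: SIAM 1990
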